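\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\fb}{\mathfrak b}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Global Convergence for\\ Annealed Third-Order Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

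\begin{document}
\maketitle

\begin{abstract}
Wang and Zhu proved that third-order Langevin dynamics with logarithmic cooling
minimizes a non-convex objective at a polynomial rate. We give a short proof of
their theorem. It follows a bounded solution of the backward Kolmogorov
equation and never uses the density of the process. Because this solution is
bounded, one application of Jensen's inequality controls the change of
temperature. The proof needs no approximation argument and no Lyapunov
function. It also gives a stronger result: a Poincar\'e inequality replaces
the logarithmic Sobolev inequality, the initial law may be singular, no bound
on the derivative of the schedule is assumed, and the barrier-dependent
exponent is doubled. The convergence theorem for the exact-force and midpoint
discretizations follows from the same estimate and an elementary one-step
analysis.
\end{abstract}

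\section{Introduction}
Let $U:\R^d\to\R$ be a non-convex objective with minimum value zero, and
suppose that we wish to solve
\[
 \min_{x\in\R^d}U(x).
\]
A descent method may stop at any local minimizer. A random search $(X_t)$
converges globally if $\PP(U(X_t)>\delta)\to0$ for every $\delta>0$, and one
then asks how fast this probability decays.

\paragraph{Simulated annealing.}
The annealing method \cite{KGV83} perturbs descent by noise whose temperature
$\eps_t$ slowly tends to zero. For the overdamped diffusion
\cite{GH86,CHS87}, the schedule $\eps_t\sim E/\log t$ succeeds when $E$
exceeds a barrier $D$, which can be read from the spectral gap at low
temperature \cite{HS88,HKS89}. Put $\vartheta:=D/E<1$. The entropy method
\cite{Mic92,TZ23} gives, for each $\alpha>0$ and large $t$,
\begin{equation}\label{eq:known}
 \PP(U(X_t)>\delta)\leq C_{\delta,\alpha}\,
 t^{-\min\{\delta/E,\,(1-\vartheta)/2\}+\alpha}.
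\end{equation}
The exponent $\delta/E$ comes from the Gibbs law. For annealed diffusions it
also appears in the large deviation analysis of M\'arquez \cite{Mar97} and in
the recent preprints \cite{KM26,WZ26b}.\footnote{We have seen only excerpts of
these two preprints. We claim no priority for the exponent $\delta/E$.}

\paragraph{Kinetic annealing and hypocoercivity.}
When the noise acts only on a momentum, the entropy is usually supplemented by
a twisted Fisher information, as in Villani's theory \cite{Vil09}.
Monmarch\'e \cite{Mon18} brought this method to annealing. He, Tan, and Wu
\cite{HTW24} used it to prove \eqref{eq:known} at fixed friction, and Chak,
Kantas, and Pavliotis \cite{CKP23} applied it to generalized Langevin dynamics
with growing friction. Journel and Monmarch\'e \cite{JM22} proved convergence,
without a rate, for much more general potentials by localizing to a torus.
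All of these proofs differentiate a functional of the density of a degenerate
diffusion. Justifying that step is delicate; see the introduction of
\cite{JM22}.

\paragraph{Third-order Langevin dynamics.}
The diffusion of Mou et al.\ \cite{MMW21}, recalled in \eqref{eq:model}, has
one more variable between the noise and the position. The main theorem of Wang
and Zhu \cite[Theorem~3.4]{WZ26a} establishes \eqref{eq:known} for its annealed
version. Their proof also uses a distorted entropy, and its longest part
\cite[Lemma~3.2]{WZ26a} justifies the entropy calculation. They go on to treat
two discretizations \cite[Theorem~4.1]{WZ26a}.

\paragraph{Contribution.}
We reprove the main theorem of \cite{WZ26a} by running time backward. Fix a
horizon $T$ and a smoothed indicator $f$ of $\{U>\delta\}$. Let $u_t(y)$ be
the expected value of $f$ at time $T$, given the state $y$ at time $t$.

\begin{enumerate}[label=(\roman*)]
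\item The key step is Lemma~\ref{lem:cooling}. Let $m_t$ be the Gibbs measure
at temperature $\eps_t$, with a suitable normalization that does not depend on
$t$. If $0\leq g\leq1$ is a subsolution of the backward equation, then
$\eps_t^2\log m_t(g_t)$ is nondecreasing.
\item Applied to $u$, this lemma shows that the Gibbs mean of $u_{T/2}$ is at
most $T^{-\delta/E+o(1)}$. Applied to the squared deviation of $u$ plus a
twisted gradient, it shows that $u_0$ is almost equal to that mean on a large
ball. This proves \eqref{eq:known} with $1-\vartheta$ in place of
$(1-\vartheta)/2$ (Theorem~\ref{thm:main}).
\item The estimate holds for each starting point in the ball and comes with a
Lipschitz bound on $u$. The discrete result (Theorem~\ref{thm:discrete})
therefore needs neither regularity of the numerical law nor a Girsanov
argument.
\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
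\begin{tabular}{@{}p{0.19\textwidth}p{0.41\textwidth}p{0.33\textwidth}@{}}
\toprule
Step & \cite[Theorem~3.4]{WZ26a} & Theorem~\ref{thm:main}\\
\midrule
Regularity & Inverse flow, bounds on the log-density, cutoffs, approximation
of the initial law, compactness, lower semicontinuity
& Smooth dependence of an ODE on its initial point\\
Mixing & Twisted gradient, log-Sobolev inequality
& Twisted gradient, Poincar\'e inequality\\
Cooling & Lyapunov function, uniform moments, bound on $\eps_t'$
& Jensen's inequality\\
Exponent & $\min\{\delta/E,(1-\vartheta)/2\}$ & $\min\{\delta/E,1-\vartheta\}$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two continuous-time proofs.}\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the proofs. Several of our ingredients are
borrowed. The pointwise form of hypocoercivity in Lemma~\ref{lem:dissipation}
is due to Baudoin \cite{Bau17} and Monmarch\'e \cite{Mon19}. Its quadratic
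form is that of \cite[Lemma~3.1]{WZ26a} with the velocity reversed. The use of
a spectral gap in annealing goes back to \cite{HS88,HKS89}, and backward
equations are used for finite-state annealing in \cite{HJL26}. The Jensen step
is the classical entropy inequality. It is related to the energy bounds
without Lyapunov functions in \cite{FT21,JM22}, although we do not know an
earlier statement of Lemma~\ref{lem:cooling}. In the discrete part, the
comparison window, the local error and the moment argument are adapted from
\cite{WZ26a}, and the telescoping sum is the usual one of weak error analysis
\cite{TT90}. No result of these papers is assumed in our proofs.

\paragraph{Organization of the paper.}
The assumptions are in Section~\ref{sec:model}, and the whole proof of the
main theorem is in Section~\ref{sec:continuous}. Section~\ref{sec:discrete}
applies it to the two schemes. Section~\ref{sec:conclusion} has closing
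remarks.

\section{Model Setup and Assumptions}\label{sec:model}

Fix $\lambda,\gamma>0$ and a $d$-dimensional Brownian motion $B$. The state
$S_t=(X_t,V_t,Z_t)\in\R^{3d}$ evolves by
\begin{equation}\label{eq:model}
\begin{aligned}
 \dd X_t&=V_t\,\dd t,\\
 \dd V_t&=(-\nabla U(X_t)+\lambda Z_t)\,\dd t,\\
 \dd Z_t&=(-\lambda V_t-\gamma Z_t)\,\dd t+\sqrt{2\gamma\eps_t}\,\dd B_t.
\end{aligned}
\end{equation}
We write $y=(x,v,z)$, denote the transition operators by $P_{s,t}$, and set
\[
 \fb(y):=(v,-\nabla U(x)+\lambda z,-\lambda v-\gamma z),\qquad
 \cL_t:=\fb\cdot\nabla+\gamma\eps_t\Delta_z,\qquad
 \cD:=\partial_t+\cL_t.
\]

\begin{assumption}[Potential and cooling]\label{ass:potential}
We have $U\in C^4(\R^d)$, $\min U=0$, $\|\nabla^2U\|_{\rm op}\leq K$, and
$x\cdot\nabla U(x)\geq c_0|x|^2-C_0$ with $c_0>0$. Both $\nabla^3U$ and
$\nabla^4U$ are polynomially bounded. The schedule $(\eps_t)_{t\geq0}$ is
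positive, $C^1$ and nonincreasing, and $\eps_t\log t\to E\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Poincar\'e barrier]\label{ass:poincare}
Let $\mu_\eps$ be the probability measure proportional to $e^{-U/\eps}\dd x$.
There is $D\in[0,E)$ such that, for each $\zeta>0$ and all small $\eps$,
\[
 \Var_{\mu_\eps}(\varphi)\leq C_\zeta e^{(D+\zeta)/\eps}\mu_\eps(|\nabla\varphi|^2)
\]
for all $\varphi\in C^1_b$, that is, all bounded $C^1$ functions with bounded
gradient. We put $\vartheta:=D/E$.
\end{assumption}

\begin{remark}[Comparison with the assumptions of Wang and Zhu]\label{rem:compare}
Assumption~\ref{ass:potential} is \cite[Assumption~2.1]{WZ26a} without its
bound on $\eps_t'$. Their Assumption~2.3 is the logarithmic Sobolev inequality
$\mu_\eps(h\log h)\leq C_\zeta e^{(D+\zeta)/\eps}\mu_\eps(|\nabla h|^2/h)$ for
probability densities $h$. Take $h=1+\theta(\varphi-\mu_\eps(\varphi))$, divide
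by $\theta^2$ and let $\theta\to0$. This gives Assumption~\ref{ass:poincare}
with the same $D$ and with $2C_\zeta$ in place of $C_\zeta$.
\end{remark}

Both assumptions are in force from now on. The positive constants $c,C$ may
change from line to line. They do not depend on the time variables or on the
state.

Let $H(y):=U(x)+\frac12|v|^2+\frac12|z|^2\geq0$, and let $y_*$ be a zero of
$H$. Integrating the dissipativity condition along rays, and using Taylor's
formula at $y_*$, we get
\begin{equation}\label{eq:quadratic}
 c|y|^2-C\leq H(y)\leq C|y-y_*|^2.
\end{equation}
Define
\[
 m_t(\dd y):=\frac1A\,e^{-H(y)/\eps_t}\dd y,\qquad
 A:=\int_{\R^{3d}}e^{-H/(2\eps_0)}\dd y,\qquad
 \pi_t:=\frac{m_t}{m_t(1)}.
\]
From $H\geq U\geq0$, $\eps_t\leq\eps_0$ and \eqref{eq:quadratic},
\begin{equation}\label{eq:gibbs}
 m_t\big(e^{H/(2\eps_t)}\big)\leq1,\qquad
 c\,\eps_t^{3d/2}\leq m_t(1)\leq1,\qquad
 m_t(U>\delta)\leq e^{\delta/\eps_0-\delta/\eps_t}.
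\end{equation}

The Gibbs law is the product $\pi_t=\mu_{\eps_t}\otimes\mathcal N(0,\eps_tI_{2d})$.
Its Gaussian factor has Poincar\'e constant $\eps_t$, and a product satisfies
the Poincar\'e inequality with the larger of the two constants
\cite[Sections~4.1 and~4.3]{BGL14}. Hence, for each $\zeta>0$ and all large $t$,
\begin{equation}\label{eq:poincare}
 m_t\big((\varphi-\pi_t(\varphi))^2\big)\leq t^{\vartheta+\zeta}\,m_t(|\nabla\varphi|^2),
 \qquad\varphi\in C^1_b(\R^{3d}).
\end{equation}

\section{Continuous-Time Annealing}\label{sec:continuous}

\subsection{Dissipation and cooling}

Call a function $g_t(y)$ on a compact time interval \emph{regular} if $g$,
$\partial_tg$, $\nabla g$ and $\nabla^2g$ are jointly continuous and bounded
by a polynomial in $|y|$. Products of regular functions are regular. For
regular $g$,
\begin{equation}\label{eq:calculus}
 P_{s,t}g_t-g_s=\int_s^tP_{s,r}\cD g_r\,\dd r,\qquad
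 m_t(\cL_tg_t)=0,\qquad
 \cD(g^2)=2g\,\cD g+2\gamma\eps_t|\nabla_zg|^2.
\end{equation}
The first identity is It\^o's formula, since the drift is Lipschitz and the
process started from a point has all moments. The third is the product rule.
For the second, split $\cL_t$ into $\gamma\eps_t\Delta_z-\gamma z\cdot\nabla_z$
and the field $(v,-\nabla U+\lambda z,-\lambda v)$, which is divergence free
and annihilates $H$. Each part integrates to zero against $m_t$, with no
boundary terms by \eqref{eq:quadratic}.

A \emph{test function} is a $C^3$ function $f:\R^{3d}\to[0,1]$ whose first
three derivatives are bounded. Given $f$ and a horizon $T$, we always write
\[
 u_t:=P_{t,T}f\in[0,1],\qquad 0\leq t\leq T.
\]
The following standard fact is all the regularity that we need.

\begin{lemma}[Backward equation]\label{lem:regular}
The function $u$ and the components of $\nabla u$ are regular, and $\cD u=0$.
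\end{lemma}

\begin{proof}
Let $N_r:=(0,0,\int_0^r\sqrt{2\gamma\eps_t}\,\dd B_t)$. Then $S_r-N_r$ solves
the ODE $\dot\xi=\fb(\xi+N_r)$. Here $\fb\in C^3$ has a bounded first
derivative and polynomially bounded second and third derivatives. So the value
$S_T$ of the solution with $S_t=y$ has three derivatives in $y$, continuous in
$(t,y)$. Gr\"onwall's inequality bounds them by
$C_T(1+|y|+\sup_{r\leq T}|N_r|)^k$ for some $k$. Since $\sup_{r\leq T}|N_r|$
has all moments, $u$ has three jointly continuous and polynomially bounded
derivatives in $y$.

The Markov property and It\^o's formula give
$u_t-u_{t+h}=\int_t^{t+h}P_{t,r}\cL_ru_{t+h}\,\dd r$. Thus $u$ has the
continuous right derivative $-\cL_tu_t$ in time, and
$u_t=f+\int_t^T\cL_ru_r\,\dd r$. Differentiating this identity once in $y$
shows that $\partial_t\nabla u$ is also continuous and polynomially bounded.
\end{proof}

By \eqref{eq:calculus}, $\cD(u^2)$ controls only $\nabla_zu$. A twisted
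gradient recovers the other directions.

\begin{lemma}[Pointwise dissipation]\label{lem:dissipation}
There are a positive definite quadratic form $q$ on $\R^{3d}$ and $c>0$,
depending only on $K,\lambda,\gamma$, such that for every constant $\ell$,
\begin{equation}\label{eq:dissipation}
 \cD\big[(u-\ell)^2+\eps_Tq(\nabla u)\big]\geq c\,\eps_T|\nabla u|^2
 \qquad\text{on }[0,T]\times\R^{3d}.
\end{equation}
Consequently, for a fixed test function and all large $T$,
\begin{equation}\label{eq:lipschitz}
 \eps_Tq(\nabla u)\leq2\quad\text{and}\quad|\nabla u|\leq C\sqrt{\log T}
 \qquad\text{on }[0,T]\times\R^{3d}.
\end{equation}
\end{lemma}

\begin{proof}
Write $p=(p_x,p_v,p_z):=\nabla u$. Differentiating $\cD u=0$ gives
\[
 \cD p_x=\nabla^2U\,p_v,\qquad \cD p_v=-p_x+\lambda p_z,\qquad
 \cD p_z=-\lambda p_v+\gamma p_z.
\]
Let $q_0(p):=|p_x-p_v|^2+|p_v-bp_z|^2+|p_z|^2$, where $b\lambda=K+1+(K+2)^2$.
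Apply $\frac12\cD|w|^2\geq w\cdot\cD w$ to each square, and collect the terms
that contain $p_z$:
\begin{align*}
 \tfrac12\cD q_0(p)
 &\geq(p_x-p_v)\cdot(p_x+\nabla^2U\,p_v)+p_v\cdot(b\lambda p_v-p_x)-C|p||p_z|\\
 &\geq|p_x|^2-(K+2)|p_x||p_v|+(b\lambda-K)|p_v|^2-C|p||p_z|\\
 &\geq\tfrac34|p_x|^2+|p_v|^2-C|p||p_z|
 \;\geq\;\tfrac12|p|^2-C_1|p_z|^2.
\end{align*}
Also $\cD(u-\ell)^2=2\gamma\eps_t|p_z|^2\geq2\gamma\eps_T|p_z|^2$. So
\eqref{eq:dissipation} holds with $c=\gamma/C_1$ and $q=cq_0$.

With $\ell=0$, the first identity in \eqref{eq:calculus} now gives
$\eps_Tq(\nabla u_t)\leq\sup\,(f^2+\eps_Tq(\nabla f))$. The right side is at
most $2$ for large $T$, which proves \eqref{eq:lipschitz}.
\end{proof}

The next lemma accounts for the whole effect of cooling. We set
$\log0=-\infty$.

\begin{lemma}[Cooling inequality]\label{lem:cooling}
Let $g$ be regular on $[s,t]$ with $0\leq g\leq1$. Suppose that $\kappa\geq0$
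and $m_r(\cD g_r)\geq\kappa\,m_r(g_r)$ for $s\leq r\leq t$. Then
\[
 \eps_s^2\log m_s(g_s)\leq\eps_t^2\log m_t(g_t)-\kappa\,\eps_t^2(t-s).
\]
\end{lemma}

\begin{proof}
Let $\Phi(r):=m_r(g_r)$. We may assume $\Phi(s)>0$. Since $m_r(\cL_rg_r)=0$,
\[
 \Phi'=m_r(\cD g_r)+\frac{\eps_r'}{\eps_r^2}\,m_r(Hg_r).
\]
As long as $\Phi>0$, apply Jensen's inequality to the probability measure
$g_rm_r/\Phi$. With $g\leq1$ and \eqref{eq:gibbs}, it gives
\[
 \frac{m_r(Hg_r)}{2\eps_r\Phi}
 \leq\log\frac{m_r(e^{H/(2\eps_r)}g_r)}{\Phi}\leq-\log\Phi.
\]
Because $\eps_r'\leq0$, it follows that
\[
 (\eps_r^2\log\Phi)'
 =\eps_r^2\,\frac{m_r(\cD g_r)}{\Phi}
  +2\eps_r\eps_r'\left(\frac{m_r(Hg_r)}{2\eps_r\Phi}+\log\Phi\right)
 \geq\kappa\,\eps_t^2.
\]
In particular $\Phi$ cannot reach zero, and we may integrate over $[s,t]$.
\end{proof}

\subsection{Annealing estimate}

\begin{theorem}[Continuous-time annealing]\label{thm:main}
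Let Assumptions~\ref{ass:potential} and~\ref{ass:poincare} hold, and fix
$\delta,\alpha>0$ and $0<\rho<1-\vartheta$. For all large $T$ and every
initial law,
\begin{equation}\label{eq:main}
 \PP(U(X_T)>\delta)\leq T^{-\delta/E+\alpha}+\PP(|S_0|^2>T^\rho).
\end{equation}
In particular, for all large $T$,
\begin{equation}\label{eq:rate}
 \PP(U(X_T)>\delta)\leq(1+\E|S_0|^2)\,T^{-\min\{\delta/E,\,1-\vartheta\}+\alpha}.
\end{equation}
\end{theorem}

\begin{remark}[The theorem of Wang and Zhu]
The hypotheses of \cite[Theorem~3.4]{WZ26a} include $\E|S_0|^2<\infty$, and
they imply ours by Remark~\ref{rem:compare}. Its conclusion is
\eqref{eq:known}, written with $t+t_0$ for a fixed $t_0>1$. The shift affects
only the constant, so \eqref{eq:rate} contains that theorem in full.
\end{remark}

We deduce the theorem from a pointwise bound. Only the case $\beta=1$, $s=0$
is needed here. The general case has the same proof and is used in
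Section~\ref{sec:discrete}.

\begin{proposition}[Uniform bound on a large ball]\label{prop:ball}
Fix $\delta,\alpha>0$, $\beta\in(\vartheta,1]$ and $0<\rho<\beta-\vartheta$.
Let $f$ be a test function that vanishes on $\{U\leq\delta\}$. For all large
$T$,
\[
 P_{s,T}f(y)\leq T^{-\delta/E+\alpha}
 \qquad\text{whenever }0\leq s\leq T-T^\beta\text{ and }|y|^2\leq T^\rho.
\]
\end{proposition}

\begin{proof}
Put $\sigma:=T-T^\beta/2\geq T/2$ and $\zeta:=(\beta-\vartheta-\rho)/3$. Let
$\ell_t:=\pi_t(u_t)$ for $t\in[\sigma,T]$, and $\ell_t:=\ell_\sigma$ for
$t\leq\sigma$. All estimates below are uniform in $s$ and $y$.

\smallskip
\emph{The mean is small.}
Lemma~\ref{lem:cooling}, with $g=u$ and $\kappa=0$, gives
$m_\sigma(u_\sigma)\leq m_T(f)^{(\eps_T/\eps_\sigma)^2}$. Here
$\eps_T/\eps_\sigma\to1$. By \eqref{eq:gibbs}, $m_T(f)\leq T^{-\delta/E+o(1)}$
and $m_\sigma(1)=T^{o(1)}$. Therefore
\begin{equation}\label{eq:mean}
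 \ell_\sigma\leq T^{-\delta/E+o(1)}.
\end{equation}

\emph{The deviation from the mean is much smaller.}
Set
\[
 g_t:=\tfrac13\big[(u_t-\ell_t)^2+\eps_Tq(\nabla u_t)\big].
\]
This function is regular on $[s,\sigma]$ and on $[\sigma,T]$, and
$0\leq g\leq1$ by \eqref{eq:lipschitz}. The time dependence of $\ell_t$ adds
the term $-\frac23\ell_t'(u_t-\ell_t)$ to $\cD g_t$. This term vanishes on the
first interval and has $m_t$-integral zero on the second. So
\eqref{eq:dissipation} gives, on both intervals,
\[
 m_t(\cD g_t)\geq c\,\eps_T\,m_t(|\nabla u_t|^2).
\]
On $[\sigma,T]$ we also have
$m_t(g_t)\leq CT^{\vartheta+\zeta}m_t(|\nabla u_t|^2)$ by \eqref{eq:poincare}.
Hence Lemma~\ref{lem:cooling} applies with $\kappa=0$ on $[s,\sigma]$, and
with $\kappa=c\,\eps_TT^{-\vartheta-\zeta}$ on $[\sigma,T]$. Since
$m_T(g_T)\leq1$,
\[
 \eps_s^2\log m_s(g_s)\leq\eps_\sigma^2\log m_\sigma(g_\sigma)
 \leq-c\,\eps_T^3T^{\beta-\vartheta-\zeta}=-c\,\eps_T^3T^{\rho+2\zeta}.
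\]
As $\eps_s\leq\eps_0$, we conclude that for large $T$,
\begin{equation}\label{eq:deviation}
 m_s\big((u_s-\ell_\sigma)^2\big)\leq3m_s(g_s)\leq\exp(-T^{\rho+\zeta}).
\end{equation}

\emph{From the integral to a point.}
Let $h:=T^{-\delta/E}$. Suppose that $u_s(y)>\ell_\sigma+2h$ at some $y$ with
$|y|^2\leq T^\rho$. By \eqref{eq:lipschitz}, $|\nabla u_s|\leq1/h$ for large
$T$. So $u_s-\ell_\sigma\geq h$ on the ball of radius $h^2$ around $y$. On this
ball $H/\eps_s\leq CT^\rho/\eps_T$, and therefore
\[
 m_s\big((u_s-\ell_\sigma)^2\big)\geq c\,h^{2+6d}e^{-CT^\rho/\eps_T}
 \geq\exp(-CT^\rho\log T).
\]
This contradicts \eqref{eq:deviation} for large $T$. Thus
$u_s(y)\leq\ell_\sigma+2h$, and \eqref{eq:mean} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\delta'\in(0,\delta)$ with $(\delta-\delta')/E\leq\alpha/2$. Let
$\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\delta']$ and $\chi=1$
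on $[\delta,\infty)$. The sublevel sets of $U$ are compact, so
\begin{equation}\label{eq:test}
 f(y):=\chi(U(x))\geq\mathbf 1_{\{U(x)>\delta\}}
\end{equation}
is a test function. Proposition~\ref{prop:ball}, with $\delta'$, $\alpha/2$
and $\beta=1$, gives $P_{0,T}f(y)\leq T^{-\delta/E+\alpha}$ for
$|y|^2\leq T^\rho$. Elsewhere $P_{0,T}f\leq1$. Integrating against the law of
$S_0$ proves \eqref{eq:main}. For \eqref{eq:rate}, take
$\rho\geq1-\vartheta-\alpha$ and use Markov's inequality.
\end{proof}

\section{Discrete-Time Annealing}\label{sec:discrete}

\subsection{Discretization schemes and convergence result}

Fix $t_0>1$, $a>0$ and $c_\eta\in(0,1]$. The grid is defined by
\[
 \tau_0:=0,\qquad s_k:=\tau_k+t_0,\qquad \eta_k:=c_\eta s_k^{-a}<1,\qquad
 \tau_{k+1}:=\tau_k+\eta_k.
\]
If $\tau_k$ were bounded, the steps would be bounded below, which is absurd.
So $\tau_k\to\infty$ and $\eta_k\to0$. Moreover
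$s_{k+1}^{1+a}-s_k^{1+a}\to(1+a)c_\eta$, and hence $s_k\asymp k^{1/(1+a)}$.

We recall the two schemes of \cite{MMW21} that are studied in \cite{WZ26a}.
Given the iterate $\bar S_k=(\bar X_k,\bar V_k,\bar Z_k)=(x,v,z)$, put
$\eta=\eta_k$ and
\[
 G:=\frac1\eta\int_0^\eta\nabla U(x+rv)\,\dd r\quad\text{(exact force)}
 \qquad\text{or}\qquad
 G:=\nabla U(x+\eta v/2)\quad\text{(midpoint)}.
\]
Starting from the corresponding components of $(x,v,z)$, and using a fresh
Brownian motion, solve
\begin{equation}\label{eq:scheme}
\begin{aligned}
 \dd\widehat Z_r&=(-\lambda v-\gamma\widehat Z_r)\,\dd r+\sqrt{2\gamma\eps_{\tau_k}}\,\dd B_r,
 &\qquad\dd\widehat V_r&=(-G+\lambda\widehat Z_r)\,\dd r,\\
 \dd\widetilde Z_r&=(-\lambda\widehat V_r-\gamma\widetilde Z_r)\,\dd r+\sqrt{2\gamma\eps_{\tau_k}}\,\dd B_r,
 &\dd\widetilde X_r&=\widehat V_r\,\dd r.
\end{aligned}
\end{equation}
Set $Y_r:=(\widetilde X_r,\widehat V_r,\widetilde Z_r)$ and
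$\bar S_{k+1}:=Y_\eta$, and let $Q_k$ be the kernel of this step. The
description in \cite{WZ26a} has a further stage $\widetilde V$ with
$\widetilde V_\eta=\widehat V_\eta$, so it defines the same kernels.

\begin{theorem}[Discrete annealing]\label{thm:discrete}
Let Assumptions~\ref{ass:potential} and~\ref{ass:poincare} hold. Suppose that
$\nabla^3U$ is bounded, $\E|\bar S_0|^2<\infty$, and $a>\vartheta/2$. For
either scheme, all $\delta,\alpha>0$ and all large $k$,
\[
 \PP(U(\bar X_k)>\delta)\leq C_{\delta,\alpha}\,s_k^{-\min\{\delta/E,\,2a-\vartheta\}+\alpha}.
\]
\end{theorem}

This contains \cite[Theorem~4.1]{WZ26a}, which assumes a fourth moment and has
the additional term $(1-\vartheta)/2$ in the minimum.

\subsection{Local comparison and moments}

Section~\ref{sec:continuous} uses no bound on $\eps_t'$, so we may compare the
scheme with a diffusion whose temperature is almost a step function. Choose a
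nonincreasing $C^1$ schedule that equals $\eps_{\tau_k}$ on
$[\tau_k,\tau_{k+1}-\eta_k^6]$ for every $k$. On $[\tau_k,\tau_{k+1}]$ it lies
between $\eps_{\tau_{k+1}}$ and $\eps_{\tau_k}$, so it satisfies
Assumption~\ref{ass:potential} with the same $E$. It also defines the same
scheme. We replace $\eps$ by this schedule for the rest of the section.

\begin{lemma}[Local coupling]\label{lem:local}
The laws $Q_k(y,\cdot)$ and $P_{\tau_k,\tau_{k+1}}(y,\cdot)$ have a coupling
whose difference $\Delta$ satisfies, for every $p\geq2$,
\[
 \|\Delta\|_{L^p}\leq C_p\eta_k^2(1+|y|)\qquad\text{and}\qquad
 \|\Delta\|_{L^p}\leq C_p\eta_k^3(1+|y|^2).
\]
\end{lemma}

\begin{proof}
Let $\cO(\eta^j)$ denote a quantity whose $L^p$ norm is at most
$C_p\eta^j(1+|y|)$, uniformly for $r\leq\eta=\eta_k$. Both $G$ and
$\widehat Z_r$ are $\cO(1)$, so $\widehat V_r-v=\cO(\eta)$. Hence
\[
 \widetilde X_r-x-rv=\cO(\eta^2),\qquad
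 \widehat Z_r-\widetilde Z_r
 =\lambda\int_0^re^{-\gamma(r-t)}(\widehat V_t-v)\,\dd t=\cO(\eta^2).
\]
Start \eqref{eq:model} from $y$ at time $\tau_k$, drive it by the Brownian
increments used in \eqref{eq:scheme}, and put $\Delta_r:=Y_r-S_{\tau_k+r}$.
The two noise coefficients differ for a time of at most $\eta^6$, so the noise
terms differ by $\cO(\eta^3)$. Subtracting the equations gives
\begin{equation}\label{eq:error}
 \Delta_r=\int_0^r\big(\fb(Y_t)-\fb(S_{\tau_k+t})\big)\dd t+(0,I_r,0)+\cO(\eta^3),
 \qquad I_r:=\int_0^r\big(\nabla U(x+tv)-G\big)\dd t.
\end{equation}
Since $|I_r|\leq K\eta^2|v|$, Gr\"onwall's inequality yields
$\Delta_r=\cO(\eta^2)$, which is the first bound. Inserting this into
\eqref{eq:error} gives $\Delta_\eta=(0,I_\eta,0)+\cO(\eta^3)$. For the exact
force, $I_\eta=0$. For the midpoint rule, Taylor's formula gives
$|I_\eta|\leq C\eta^3|v|^2$.
\end{proof}

\begin{lemma}[Moments of the iterates]\label{lem:moments}
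We have $\sup_k\E|\bar S_k|^2<\infty$. For all $\rho,N>0$ and all large $k$,
$\PP(|\bar S_k|^2>\tau_k^\rho)\leq C_{\rho,N}\tau_k^{-N}$.
\end{lemma}

\begin{proof}
Let $\psi:=x\cdot v+\frac2\lambda v\cdot z$. Then $\fb\cdot\nabla H=-\gamma|z|^2$
and
\[
 \fb\cdot\nabla\psi=-x\cdot\nabla U-|v|^2
 +z\cdot\Big(\lambda x+2z-\frac2\lambda\nabla U-\frac{2\gamma}\lambda v\Big)
 \leq-c|y|^2+C(1+|z|^2).
\]
For small $\theta>0$ and large $C_2$, the function $W:=H+\theta\psi+C_2$
therefore satisfies $W\asymp1+|y|^2$ and $\fb\cdot\nabla W\leq-cW+C$. Also
$|\nabla W|^2\leq CW$ and $\Delta_zW=d$, so $\cL_tW^p\leq-c_pW^p+C_p$ for each
integer $p\geq1$. It\^o's formula gives
$P_{\tau_k,\tau_{k+1}}W^p\leq e^{-c_p\eta_k}W^p+C_p\eta_k$.

By this estimate and the first bound of Lemma~\ref{lem:local}, both coupled
endpoints have $L^{2p}$ norm at most $C_p(1+|y|)$. Since
$|\nabla W^p|\leq C_p(1+|y|)^{2p-1}$, H\"older's inequality and the same bound
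yield
\[
 Q_kW^p\leq\big(e^{-c_p\eta_k}+C_p\eta_k^2\big)W^p+C_p\eta_k.
\]
The factor in parentheses is at most $1-c_p\eta_k/2$ for all but finitely many
$k$. By iteration,
\[
 \E[W^p(\bar S_k)\mid\bar S_0]\leq C_p\big(1+e^{-c_p\tau_k/2}W^p(\bar S_0)\big).
\]
The case $p=1$ is the first claim. The event $\{W(\bar S_0)>\tau_k^N\}$ has
probability at most $C\tau_k^{-N}$, and outside it the right side is bounded
uniformly in $k$. Markov's inequality with $p\geq N/\rho$ gives the second
claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}

\begin{proof}
Choose $\beta\in(\vartheta,1)$ with $\beta\leq\vartheta+\alpha/2$, and
$\rho\in(0,\beta-\vartheta)$. Let $T:=\tau_k$, let $f$ be as in
\eqref{eq:test}, and put $u_t=P_{t,T}f$. Let $n$ be the last index with
$\tau_n\leq T-T^\beta$. For large $k$ we have $T-\tau_n\leq T^\beta+1\leq T/2$,
so $\eta_j\leq CT^{-a}$ for $j\geq n$. Proposition~\ref{prop:ball} and
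Lemma~\ref{lem:moments} give
\[
 \E\,u_{\tau_n}(\bar S_n)\leq T^{-\delta/E+\alpha}+\PP(|\bar S_n|^2>T^\rho)
 \leq CT^{-\delta/E+\alpha}.
\]
Now telescope, and use the Lipschitz bound \eqref{eq:lipschitz}, the second
bound of Lemma~\ref{lem:local}, and the uniform second moment:
\begin{align*}
 \E f(\bar S_k)-\E\,u_{\tau_n}(\bar S_n)
 &=\sum_{j=n}^{k-1}\E\big[(Q_j-P_{\tau_j,\tau_{j+1}})u_{\tau_{j+1}}(\bar S_j)\big]\\
 &\leq C\sqrt{\log T}\sum_{j=n}^{k-1}\eta_j^3
 \leq C\sqrt{\log T}\;T^{\beta-2a}\leq CT^{-(2a-\vartheta)+\alpha}.
\end{align*}
Since $\PP(U(\bar X_k)>\delta)\leq\E f(\bar S_k)$ and $s_k\asymp T$, adding the
two estimates proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have obtained both third-order annealing theorems of \cite{WZ26a}, under
weaker hypotheses, from estimates on a bounded solution of the backward
equation. The UBU splitting for underdamped dynamics, which \cite{WZ26a}
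analyzes for comparison, is not treated here. Lemma~\ref{lem:cooling} uses the
dynamics only through the invariance of the Gibbs measures. It may therefore
be useful for other annealed processes that satisfy a pointwise inequality
such as \eqref{eq:dissipation}.

\end{document}
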